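# The Kernel Kalman Filter in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the Kalman filter of a diffusive system can be run in nearly the time it takes to write down its output. The state is a function on a grid of $m$ points in fixed dimension. It obeys a parabolic equation driven by white noise, whose bounded coefficients may vary arbitrarily in space and time. Point observations may have any locations and precisions. On a fixed domain, a deterministic algorithm returns all current posterior means and variances to accuracy $\varepsilon$ in $m\cdot\mathrm{polylog}$ operations per time-step, in the worst case. Late observations and smoothing queries take polylogarithmic time. The accuracy, the horizon and the conditioning enter only through logarithms. The algorithm applies the approximate linear dependence test of Engel, Mannor and Meir locally, at every scale of space and time. Under the online matrix-vector conjecture, we also show that $m^{2-o(1)}$ operations per step are necessary if the diffusion is removed. The same holds for the usual kernel tracker, whose process noise is correlated through the kernel.

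**Keywords:** Kalman filter, recursive least-squares, kernel methods, on-line sparsification, data assimilation

## 1 Introduction

The Kalman filter extends recursive least-squares (RLS) to an unknown that evolves in time. When that unknown is a function, the filter performs Gaussian process regression in space and time [15]. With the function represented at $m$ locations, it stores an $m\times m$ covariance matrix and spends order $m^2$ operations on each observation.

Engel, Mannor and Meir [5] made kernel RLS usable in real time by means of an approximate linear dependence (ALD) test. They closed by proposing that the method be carried over to the Kalman filter. Dictionary-based trackers such as [20] remain quadratic in the size of their dictionary, and gain speed by giving up resolution. We ask whether the full filter can run in about $m$ operations per step.

Consider the periodic grid $\mathcal X=h(\mathbb Z/N\mathbb Z)^d$, where $N$ is a power of two. It has $m=N^d$ points and side $S=Nh$, and we assume $h\le1\le S$. For $e\in\{\pm e_1,\dots,\pm e_d\}$ put
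$$\nabla_ev(x)=\frac{v(x+he)-v(x)}h,\qquad D=\sum_{i=1}^d\nabla_{-e_i}\nabla_{e_i}.$$
Thus $D\succeq0$ is minus the discrete Laplacian. We write $\nabla^\alpha$ for a product of $|\alpha|$ differences. Fix integers $k,q\ge1$. The state $u_t:\mathcal X\to\mathbb R^q$ starts from $u_0=0$ and obeys
$$\frac{u_t-u_{t-1}}{\tau}+a_tD^ku_t+E_tu_t+F_tu_{t-1}=b_t+\xi_t,\qquad t=1,\dots,T. \tag{1.1}$$
The step $\tau>0$ is arbitrary. The coefficients and the forcing $b_t$ are revealed at time $t$. A pair $z=(t,x)$ is called a *site*.

An observation at a site is a value $y=c^\top u_t(x)+\text{error}$, with an independent centered Gaussian error of precision $\omega$. Summing $\omega cc^\top$ and $\omega yc$ over the observations at $z$ gives a matrix $V(z)\succeq0$ and a vector $\gamma(z)$. We make three assumptions.

- **(A1) Parabolicity.** The $q\times q$ matrices $a_t(x)$ satisfy $\|a_t(x)\|\le c_0$ and $v^\top a_t(x)v\ge|v|^2/c_0$. Each of $E_t,F_t$ is a sum of at most $c_0$ terms $v\mapsto c(x)\nabla^\alpha v(x+hy)$, with $|\alpha|<2k$, $y\in\mathbb Z^d$, $|y|\le c_0$ and $\|c(x)\|\le c_0$. Each step of (1.1) has a unique solution.
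- **(A2) White noise.** The $\xi_t(x)$ are independent centered Gaussians. Their covariances $\Sigma_t(x)$ have eigenvalues in $[1/c_0,c_0]$.
- **(A3) Numerical range.** A known number $B\ge8$ bounds $1/\tau$, $|b_t(x)|$, $\|V(z)\|$, $|\gamma(z)|$ and all posterior variances, throughout the run.

No continuity of the coefficients is required. The bound on the variances holds whenever the filter's own variances stay below $B$ and no observation is withdrawn. Unstable systems are therefore allowed.

Let $L$ be the operator on the left of (1.1), multiplied by $\Sigma^{-1/2}$ and acting on the whole trajectory up to the current time. The posterior of the trajectory has covariance $H^{-1}$ and mean $H^{-1}g$, where
$$H=L^\top L+V,\qquad g=L^\top\Sigma^{-1/2}b+\gamma. \tag{1.2}$$
This is regularized kernel least-squares with the space-time kernel $(L^\top L)^{-1}$. Its last time slice is the Kalman filter, and the earlier slices are the Kalman smoother.

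There are three obstacles to a fast algorithm. (i) The kernel is non-stationary, is revealed on-line, and has no closed form. (ii) The covariance has full rank, so a single small dictionary cannot represent it accurately. (iii) Precise observations may alternate with large unobserved regions, so there is no single length at which correlations can be cut off.

Our main result, Theorem 3.1, overcomes all three. Put
$$n=qmT,\qquad\Lambda=\log(nB/\varepsilon),\qquad0<\varepsilon\le1.$$
A complete filter step to accuracy $\varepsilon$ costs $(m+S^{3d})\Lambda^{O(d)}$ operations. On a fixed domain this is nearly linear in $m$, uniformly in the step size and in the pattern of observations. Theorem 4.1 shows that neither the diffusion in (A1) nor the independence in (A2) can simply be dropped.

Below, $C$ denotes constants depending only on $d,k,q,c_0$, and such factors are omitted from costs. All norms are Euclidean or operator norms.

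## 2 On-Line Sparsification

We sparsify a sequence of kernels from which the covariance can be recovered. The matrix $H$ couples only sites a bounded number of grid steps apart, and $\|H\|\le(nB)^C$. Let $J=\lceil C_1\log(nB)\rceil$ with $C_1$ large, and define
$$W=I-2^{-J}H,\qquad W_j=W^{2^j}\quad(0\le j\le J).$$
Then $0\preceq W_j\preceq I$, and
$$H^{-1}=2^{-J}(I-W_J)^{-1}(I+W_{J-1})\cdots(I+W_0). \tag{2.3}$$
Each kernel $W_j$ turns out to live at a single scale, whatever the observations are. Section 2.1 describes the procedure. Section 2.2 proves that $W_j$ is local, and Section 2.3 that it has small rank locally. Section 2.4 discusses related methods.

### 2.1 The Sparsification Procedure

For $0<\ell\le1$, let $\sigma/h$ and $\theta$ be the least numbers in $\{1,2,4,\dots\}$ such that
$$\sigma\ge\ell,\qquad\theta\tau\ge\ell^{2k}.$$
The *$\ell$-cells* are the aligned boxes of spatial side $\sigma$ and of $\theta$ time-steps, cut off at the current time. Note that $\sigma\le S$. Also $\sigma<2\ell$ unless $\sigma=h$, and $\theta\tau<2\ell^{2k}$ unless $\theta=1$.

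The cells of *level $j$* are those with $\ell=\ell_j=2^{(j-J)/(4k)}$. For $C_1$ large, the cells of level $0$ are single sites. A cell of level $j$ is a union of at most $2^{d+1}$ cells of level $j-1$. The distance between two cells of one level is the largest difference between their indices, taken cyclically in space.

With $C_2$ and then $C_3$ sufficiently large, set
$$\eta_j=\varepsilon(nB)^{-C_2}(64n^2)^{j-J},\qquad\nu_j=288\,n^2\eta_{j-1}^2,\qquad p=\lceil C_3\Lambda^2\rceil.$$
Since $\log(1/\eta_0)=O(\Lambda^2)$, we may assume that $Cn2^Je^{-p}\le\eta_0$ for the constants $C$ below, and that $p$ exceeds the range of $H$.

Recall the ALD test of [5]. It scans a list of vectors and admits one to the dictionary if its squared distance from the span of those already admitted exceeds a threshold $\nu$.

We construct symmetric matrices $Z_j$, with one block of coordinates for each cell of level $j$. Start from $Z_0=W$, and for $j=1,\dots,J$ proceed as follows.

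1. Form $Y_j$ from $Z_{j-1}^2$ by deleting the blocks between level-$j$ cells more than $p$ apart.
2. For each level-$j$ cell $Q$, run the ALD test with threshold $\nu_j$ on the columns of the block row $Y_j[Q,\cdot]$, in a fixed order. Let the columns of $R_j[Q]$ be the Gram–Schmidt basis of the dictionary.
3. Let $R_j$ be block diagonal with these blocks, and put $Z_j=R_j^\top Y_jR_j$.

The matrices $U_0=I$ and $U_j=R_1\cdots R_j$ have orthonormal columns and are block diagonal over the cells of level $j$. Our approximation to $W_j$ is
$$\widehat W_j=U_jZ_jU_j^\top.$$
Only $R_j$ and the non-zero blocks of $Z_j$ are stored.

### 2.2 Properties of the Sparsification Method

The Fourier transform and the inequality $s^i\le1+s^{2k}$, valid for $s\ge 0$ and $0\le i\le2k$, give
$$\rho^{|\alpha|}\|\nabla^\alpha f\|\le\|f\|+\rho^{2k}\|D^kf\|\qquad(\rho>0,\ |\alpha|\le2k). \tag{2.4}$$
For a trajectory $f$ write $\partial f_t=(f_t-f_{t-1})/\tau$, with $f_0=0$. Parabolicity is used through the following classical energy estimate.

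**Lemma 2.1.** *Every trajectory satisfies $\|\partial f\|+\|D^kf\|\le C(\|Lf\|+\|f\|)$.*

**Proof** Since $D^k\succeq0$,
$$2\langle f_t-f_{t-1},D^kf_t\rangle\ge\langle f_t,D^kf_t\rangle-\langle f_{t-1},D^kf_{t-1}\rangle.$$
Summing over $t$ gives $\langle\partial f,D^kf\rangle\ge0$. Hence $\langle\partial f+aD^kf,D^kf\rangle\ge\|D^kf\|^2/c_0$, and so
$$\|D^kf\|\le c_0\|\partial f+aD^kf\|\le C\|Lf\|+C\sum_{|\alpha|<2k}\|\nabla^\alpha f\|.$$
By (2.4) with a small constant $\rho$, the last term is at most $\frac12\|D^kf\|+C\|f\|$. This bounds $\|D^kf\|$. The bound on $\|\partial f\|$ then follows from the definition of $L$. ▮

We next prove locality, using the exponential weights of Combes and Thomas [3] and Davies [4]. Observations commute with these weights and make a non-negative contribution, so the constants do not depend on them.

**Proposition 2.2.** *Let $X$ be a product of at most $2^j$ copies of $W$ and any number of projections onto sets of sites. If $z,z'$ lie in level-$j$ cells more than $p$ apart, then $\|X[z,z']\|\le Ce^{-p}$.*

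**Proof** Let $\ell=\ell_j$, with corresponding $\sigma$ and $\theta$. Consider the weights
$$\varphi(t,x)=\pm\frac t\theta\qquad\text{and}\qquad\varphi(t,x)=\pm\frac S{4\sigma}\sin\frac{2\pi(x_i-c)}S,$$
where $c$ is real. Write $A_\varphi=e^\varphi Ae^{-\varphi}$ for any operator $A$. We claim that
$$\|(L_\varphi-L)f\|\le C\sum_{|\alpha|<2k}\ell^{|\alpha|-2k}\|\nabla^\alpha f\|. \tag{2.5}$$

A time weight multiplies the terms involving $f_{t-1}$ by $e^{\pm1/\theta}$. In this case (2.5) follows from $|e^{\pm1/\theta}-1|\le2/\theta$ and $\theta\tau\ge\ell^{2k}$.

A spatial weight commutes with $\partial$. Since $h\le\sigma\le S$, the function $\psi=e^{-\varphi}$ changes by a bounded factor between neighboring points. It also satisfies $|\nabla^\beta\psi|\le C\sigma^{-|\beta|}\psi$ for $|\beta|\le2k$. The discrete Leibniz rule is
$$\nabla^\alpha(\psi f)(x)=\sum_{\beta\subseteq\alpha}\nabla^\beta\psi(x)\,\nabla^{\alpha\setminus\beta}f\Big(x+h\sum_{e\in\beta}e\Big), \tag{2.6}$$
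where $\beta$ ranges over subsets of the factors of $\nabla^\alpha$. In the conjugate of $aD^k$, the terms with $\beta=\emptyset$ reproduce $aD^k$. Because $\ell\le\min(\sigma,1)$, the other terms are bounded by the right side of (2.5). So are $Ef$, $Ff$ and their conjugates. This proves the claim.

Apply (2.4) with $\rho$ a small constant times $\ell$, and then Lemma 2.1. We obtain
$$\|(L_{\pm\varphi}-L)f\|\le\delta:=\tfrac14\|Lf\|+C\ell^{-2k}\|f\|.$$
Now $H_\varphi=(L_{-\varphi})^\top L_\varphi+V$ and $V\succeq0$. Therefore
$$\langle f,H_\varphi f\rangle\ge\|Lf\|^2-2\delta\|Lf\|-\delta^2\ge-C\ell^{-4k}\|f\|^2.$$
Since $\varphi$ changes by at most $C$ between neighboring sites, $\|H_\varphi\|^2\le(nB)^C\le2^J$. Using $\ell^{-4k}=2^{J-j}$ we get
$$\|W_\varphi f\|^2=\|f\|^2-2^{1-J}\langle f,H_\varphi f\rangle+2^{-2J}\|H_\varphi f\|^2\le(1+C2^{-j})\|f\|^2.$$
The projections commute with $e^\varphi$. Hence $\|X_\varphi\|\le C$, and
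$$\|X[z,z']\|\le Ce^{\varphi(z')-\varphi(z)}.$$

If the times of $z,z'$ differ by at least $p\theta$, use a time weight. Otherwise some spatial coordinate differs by a cyclic distance $s\in[p\sigma,S/2]$. Taking $c$ at the midpoint and choosing the sign gives
$$\varphi(z)-\varphi(z')=\frac S{2\sigma}\sin\frac{\pi s}S\ge\frac s\sigma\ge p.\qquad ▮$$

### 2.3 On-Line Sparsification as Local PCA

It was observed in [5] that the ALD test behaves like principal component analysis. In the present setting a polylogarithmic number of components suffices in every cell.

**Proposition 2.3.** *For every level-$j$ cell $Q$, the block row $W_j[Q,\cdot]$ is within $\eta_0$ of a matrix of rank at most $r=Cp^{2d+2}$.*

**Proof** Let $\Omega$ be the union of the cells within distance $p$ of $Q$. Write $1_\Omega$ for the projection onto its sites, and put $W_\Omega=1_\Omega W1_\Omega$ and $s=2^j$. Decomposing according to the first exit from $\Omega$,
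$$1_QW^s=1_QW_\Omega^s+\sum_{i=0}^{s-1}\big(1_QW_\Omega^iW1_{\Omega^c}\big)W^{s-1-i}.$$
By Proposition 2.2 the sum has norm at most $Cn2^Je^{-p}$. It therefore suffices to show that all but $r$ eigenvalues of $W_\Omega^s$ are at most $e^{-p}$. This follows if all but $r$ eigenvalues of $H[\Omega,\Omega]$ are at least $p2^J/s=p\ell_j^{-4k}$.

Let $\ell'=c\,\ell_jp^{-1/(4k)}$, with $c$ a small constant. The set $\Omega$ is a union of at most $Cp^{d+1}p^{d/(4k)+1/2}\le Cp^{2d+2}$ cells of scale $\ell'$. Suppose $f$ is supported in $\Omega$ and has mean zero on each of these cells. This imposes at most $r$ linear conditions. The Poincaré inequality on each cell gives
$$\|f\|\le C\ell'^{\,2k}\|\partial f\|+C\ell'\sum_i\|\nabla_{e_i}f\|.$$
Here we used the upper bounds on the sides of a cell. A direction in which the cell has only one site contributes no term.

Apply (2.4) with $\rho$ a large constant times $\ell'$, and absorb the resulting multiple of $\|f\|$. Lemma 2.1 then yields
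$$\|f\|\le C\ell'^{\,2k}\big(\|\partial f\|+\|D^kf\|\big)\le C\ell'^{\,2k}\big(\|Lf\|+\|f\|\big).$$
For $c$ small enough this implies $\langle f,Hf\rangle\ge\|Lf\|^2\ge p\ell_j^{-4k}\|f\|^2$. The min-max principle completes the proof. ▮

**Theorem 2.4.** *For every $j$ we have $\|\widehat W_j-W_j\|\le\eta_j$, and every dictionary has at most $\tilde m=Cp^{2d+3}$ members. This remains true if the ALD test decides arbitrarily whenever the squared distance lies in $[\nu_j/2,2\nu_j]$.*

**Proof** We use induction on $j$, starting from $\widehat W_0=W_0$. Write $U=U_{j-1}$ and $\eta=\eta_{j-1}$. Then $UZ_{j-1}^2U^\top=\widehat W_{j-1}^2$ is within $3\eta$ of $W_j$.

Since $U$ is block diagonal, $UY_jU^\top$ is obtained from $\widehat W_{j-1}^2$ by deleting the distant blocks. In those blocks the entries of $W_j$ are at most $\eta_0$ in absolute value, by Proposition 2.2. Every entry of $UY_jU^\top-W_j$ is thus at most $3\eta$ in absolute value, and
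$$\|UY_jU^\top-W_j\|\le3n\eta. \tag{2.7}$$
It follows that the columns of $Y_j[Q,\cdot]$ have norm at most $2$. By Proposition 2.3 they lie within $\zeta=4n\eta$ of a subspace of dimension at most $r$.

We bound the size of the dictionary through its Gram determinant, as in [18]. Suppose $\mu\le n$ columns are admitted, with Gram matrix $G$. Each has squared residual at least $\nu_j/2=9\zeta^2$, so $\det G\ge(9\zeta^2)^\mu$. Projecting onto the subspace and its complement gives $G=G_1+G_2$. Both terms are positive semi-definite, with $\operatorname{rank}G_1\le r$, $\|G_1\|\le4n$ and $\operatorname{tr}G_2\le\mu\zeta^2$. Hence
$$9^\mu\le\det(I+G/\zeta^2)\le\det(I+G_1/\zeta^2)\det(I+G_2/\zeta^2)\le(1+4n/\zeta^2)^re^\mu.$$
Thus $\mu\le r\log(1+4n/\zeta^2)\le Crp$.

Every column of every block row has residual at most $\sqrt{2\nu_j}=24n\eta$. There are at most $n^2$ pairs of a cell and a column, so $\|(I-R_jR_j^\top)Y_j\|\le24n^2\eta$. As $Y_j$ is symmetric, $\|Y_j-R_jZ_jR_j^\top\|\le48n^2\eta$. Adding (2.7) gives $\|\widehat W_j-W_j\|\le64n^2\eta=\eta_j$. ▮

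### 2.4 Comparison to Other Sparsification Schemes

The closest construction is that of diffusion wavelets, due to Coifman and Maggioni [2]. Repeated squaring, local orthogonalization and the product formula behind (2.3) come from there. The efficiency of that scheme rests on hypotheses about the powers of the operator. Here the operator is the posterior precision of a whole trajectory, which is not a Markov generator and which contains an arbitrary observation term. Propositions 2.2 and 2.3 supply the required properties uniformly over that term. Recomputing only the affected part of a hierarchical factorization appears in [13], for integral equations.

For static regression, Schäfer, Sullivan and Owhadi [17] and Schäfer, Katzfuss and Owhadi [16] prove nearly linear bounds for Green's functions of elliptic operators. Their constants depend on the homogeneity of the sample points. The extension to additive noise in [16] is supported there by experiments. For a recent survey of sequential methods, see [21].

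Existing fast Kalman filters restrict or approximate the problem. The recursions of [14] require a time-invariant model and a low-rank covariance increment. Hierarchical matrices have been used for algebraic Riccati equations [7], and for random-walk models with a small fixed set of sensors [12]. Multiscale tree filters [1] are exact for priors defined on a tree, while multi-resolution filters [11] impose an approximate structure at each step. Ensemble filters [6] have sampling error, and the analysis of their localized form in [19] assumes a stable localized covariance structure.

We know of no earlier nearly linear guarantee for the full filter with arbitrary, time-varying observation locations, even for the heat equation in one dimension.

## 3 The Kernel Kalman Filter Algorithm

Along with $R_j$ and $Z_j$, the algorithm stores the vectors
$$g_0=g,\qquad g_j=R_j^\top(I+Z_{j-1})g_{j-1}. \tag{3.8}$$
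Its estimate of the posterior mean is
$$\hat u=2^{-J}\Big[g+\sum_{j<J}U_jZ_jg_j+U_JZ_J(I-Z_J)^{-1}g_J\Big]. \tag{3.9}$$
Entries of $\hat u$ are evaluated on demand. Replacing $g$ by a coordinate vector gives a column of the covariance. Table 1 summarizes the algorithm.

**Table 1:** One time-step. A factor $\Lambda^{O(d)}$ is omitted from each cost.

| Step | Cost |
|---|---|
| 1. Read the new coefficients and observations; update $W$ and $g$ | $m$ |
| 2. For $j=1,\dots,J$, recompute $R_j,Z_j,g_j$ in the cells within distance $2pj$ of a modified site | $m$ |
| 3. Update the cyclic reduction of the system $(I-Z_J)w=g_J$ | $S^{3d}$ |
| 4. Evaluate (3.9) for the current means and variances | $m+S^{3d}$ |

**Theorem 3.1.** *Assume (A1)–(A3). There is a deterministic algorithm, all of whose outputs have absolute error at most $\varepsilon$, with the following worst-case costs.*

1. *A time-step costs $(m+S^{3d})\Lambda^{O(d)}$. It reads the coefficients and the data $V,\gamma$ of the new time, and returns all posterior means and variances at that time.*
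2. *Changing the observations at one site, present or past, costs $S^{3d}\Lambda^{O(d)}$. So does returning the posterior mean at any site, or the posterior covariance between any two sites.*
3. *If only time-steps are performed, the memory required is $(m+S^{2d})\Lambda^{O(d)}$.*

*These bounds hold for arithmetic operations and also for bit operations.*

**Proof** *Accuracy.* Let $y_0=g$ and $y_{j+1}=(I+\widehat W_j)y_j$. Induction in (3.8) gives $g_j=U_j^\top y_j$, and therefore $y_{j+1}=y_j+U_jZ_jg_j$.

By (A3), $\operatorname{tr}H^{-1}\le nB$. Hence
$$I-W_J\succeq(1-e^{-1/(nB)})I\succeq\frac1{2nB}I.$$
By Theorem 2.4, both $I-\widehat W_J$ and $I-Z_J=U_J^\top(I-\widehat W_J)U_J$ have their spectra in $[1/(4nB),2]$. Since $(I-\widehat W_J)^{-1}=I+U_JZ_J(I-Z_J)^{-1}U_J^\top$, formula (3.9) says that
$$\hat u=2^{-J}(I-\widehat W_J)^{-1}(I+\widehat W_{J-1})\cdots(I+\widehat W_0)g.$$
Compare this with (2.3) one factor at a time. The inverses differ by at most $8(nB)^2\eta_J$. The other factors have norm at most $3$ and differ by at most $\eta_J$. Since $3^J$ and $\|g\|$ are at most $(nB)^C$, the total error is at most $(nB)^C\eta_J$. This is below $\varepsilon/2$ for $C_2$ large. The same argument applies with a coordinate vector in place of $g$.

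*Updating the levels.* Attach to each level-$j$ cell $Q$ the items $R_j[Q]$, $Z_j[Q,\cdot]$ and $g_j[Q]$. The quantities $Y_j[Q,\cdot]$, $R_j[Q]$ and $g_j[Q]$ depend only on items of level $j-1$ lying in level-$j$ cells within distance $p$ of $Q$. For $Z_j[Q,\cdot]$ the same holds with distance $2p$.

Call a site modified if it is new, or if its rows of $W$ or $g$ have changed. Passing from cells to their parents does not increase distances. By induction, an item of level $j$ can change only within distance $2pj$ of a cell containing a modified site. Recomputing these items gives exactly what a construction from scratch would give. In particular, errors do not accumulate over time.

Each modified site accounts for at most $(4pJ+1)^{d+1}$ cells per level. By Theorem 2.4, recomputing one cell takes at most $Cp^{2d+2}\tilde m^3$ operations. The cost per modified site is therefore $\Lambda^{O(d)}$. Changing an observation modifies one site. A time-step modifies at most $2m$ sites, namely those of times $t-1$ and $t$.

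*The last level.* Group the level-$J$ cells into slabs, each covering all of space and $p$ consecutive cells in time. Since $\ell_J=1$, a slab has at most $\beta=pS^d\tilde m$ coordinates. Future slabs have none. The matrix $I-Z_J$ is positive definite and block tridiagonal over the slabs.

We store its block cyclic reduction [8], together with the reduced right-hand sides. One round eliminates the odd-numbered blocks. It leaves a positive definite block tridiagonal system, each row of which depends on three consecutive rows of the previous system. There are $O(\log 2T)$ rounds.

A change in $w$ consecutive rows changes at most $w/2+O(1)$ consecutive rows in the next round. Initially $w=O(J)$, so an update costs $\beta^3\Lambda^{O(1)}$. Back substitution recovers any one block of the solution from $O(1)$ blocks per round. A right-hand side supported on $O(J)$ consecutive slabs is reduced in the same local way. In particular, any one block of $(I-Z_J)^{-1}$ costs $\beta^3\Lambda^{O(1)}$.

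*Queries.* A row of $U_j$ is supported in one cell, and is found by multiplying the blocks $R_i[Q]$ along the ancestors of its site. Hence one entry of (3.9) takes $\Lambda^{O(d)}$ operations, given three consecutive blocks of $(I-Z_J)^{-1}g_J$.

If $g$ is replaced by a coordinate vector, then $g_j$ is supported within $pj$ cells of its site and is computed in $\Lambda^{O(d)}$ operations. This proves part 2.

For part 1, compute once the blocks of $(I-Z_J)^{-1}g_J$ and of $(I-Z_J)^{-1}$ on the last $O(J)$ slabs. Every current mean and variance then costs $\Lambda^{O(d)}$.

*Memory.* A time-step reads only items within $O(pJ)$ cells of the current time at each level, and the last $O(J)$ rows in each round of the reduction. Older items may be discarded. This proves part 3.

*Rounding.* Run the algorithm with rounding, and compare it with the exact computation that makes the same ALD decisions. Every number is obtained from the current data by a circuit of depth $\Lambda^{O(d)}$.

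As long as the two computations agree to within $\nu_1/2$, the decisions are among those permitted by Theorem 2.4. The exact intermediate values are then at most $e^{Cp}$ in absolute value, and all divisors and arguments of square roots are at least $e^{-Cp}$. In Gram–Schmidt this follows from the ALD threshold. In the cyclic reduction it follows because Schur complements inherit the spectral bounds on $I-Z_J$.

Each operation thus amplifies errors by at most $e^{Cp}$. By induction on the depth, $\Lambda^{O(d)}$ bits preserve the agreement and keep the final rounding error below $\varepsilon/2$. ▮

## 4 A Lower Bound

The model (1.1) has $O(m)$ parameters per step, and one might suspect that this alone explains Theorem 3.1. We show that it does not.

In the online matrix-vector problem, an algorithm is given a Boolean $s\times s$ matrix $\mathsf M$ and then $s$ Boolean vectors, one at a time. It must return each Boolean product before seeing the next vector. The OMv conjecture [9] states that for no $\delta>0$ can this be done in total time $O(s^{3-\delta})$, even with error probability $1/3$. It is known to imply hardness of accurate dynamic least-squares with arbitrary dense regressors [10]. In the next theorem every observation concerns a single site.

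**Theorem 4.1.** *Consider either of the following models on $\mathbb Z/m\mathbb Z$, started from zero, where $m$ is a power of two.*

*(a) Waves. The state has two components, driven by independent standard Gaussian noises:*
$$u_t^\pm(x)=u_{t-1}^\pm(x\mp1)+\xi_t^\pm(x).$$

*(b) Kernel-correlated noise. The state obeys $u_t=A(u_{t-1}+\xi_t)$, with independent $\xi_t\sim\mathcal N(0,K)$. Here $K$ is a given circulant matrix whose entries and eigenvalues lie in $[m^{-c},m^c]$ for a fixed $c$, and $\|A-I\|\le m^{-C}$.*

*Assume the OMv conjecture, and let $C$ be a sufficiently large constant, depending only on $c$. Then for no $\delta>0$ can an algorithm process $m$ time-steps with $B\le m^C$, returning the current means to accuracy $m^{-C}$ after each, in total time $O(m^{3-\delta})$.*

Up to scaling, model (a) is (1.1) with $a_t=0$ and $\tau=h$. In model (b), $K$ may be the Gram matrix of a periodic Matérn kernel, the matrix $(I+D)^{-2s}$ on the unit circle, or simply $I+\mathbf 1\mathbf 1^\top$. Taking $A$ to be a multiple of $I$ gives the dynamics of the kernel tracker [20] with slow forgetting. Taking $A=(I+\tau D)^{-1}$ gives the heat equation with a small step.

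**Proof** Let $\Gamma$ be the prior covariance of the trajectory, so that $\|\Gamma\|\le m^{O(1)}$. For small $V$ the posterior mean is
$$\Gamma\gamma-\Gamma V\Gamma\gamma+\Gamma V\Gamma V\Gamma\gamma-\cdots. \tag{4.10}$$
We encode a matrix $\mathsf M$ of order $m/2$ in the first $m/2$ steps, using observations whose values are all zero. Each remaining step answers one query. Let $v$ be the current query and $v'$ the previous one, initially zero. Let $\omega$ be a sufficiently small inverse power of $m$. The exponents written $O(1)$ below do not depend on $\omega$.

*(a)* The processes $P_i(t)=u_t^+(i+t)$ and $Q_j(t)=u_t^-(j-t)$ are independent standard random walks. Index $\mathsf M$ by even residues. For each pair $i,j$ of even residues there is a unique site $(s_{ij},x)$ with
$$1\le s_{ij}\le m/2,\qquad x-s_{ij}\equiv i,\qquad x+s_{ij}\equiv j.$$
If $\mathsf M_{ji}=1$, observe $u^++u^-$ at that site with precision $\omega$.

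At a query time $t$, observe each $P_i(t)$ with precision $\omega^2$ and value $(v_i-v_i')/\omega^2$. The contributions of successive queries telescope. Thus $\Gamma\gamma$ equals $sv_i$ at $P_i(s)$ for $s\le m/2$, and it vanishes on all the $Q_j$. By (4.10), the posterior mean of $Q_j(t)$ is
$$-\omega\sum_is_{ij}^2\,\mathsf M_{ji}v_i+O(m^{O(1)}\omega^2).$$
The sum is zero if the $j$-th entry of the Boolean product is zero, and is at least one otherwise. An estimate of accuracy $\omega/4$ decides which.

*(b)* First let $A=I$, so that $\Gamma((s,x),(s',y))=\min(s,s')K(x,y)$. Split the grid into $X=\{1,\dots,m/2\}$ and its complement $Y$. Index the rows of $\mathsf M$ by $X$ and its columns by $Y$, and extend $v$ by zero on $X$.

For $s,s'\le m/2$ put $\Theta(s,s')=ss'\min(s,s')$. The matrix $\Theta^{-1}$ is tridiagonal and has norm at most $4$. In $O(m^2)$ operations we can therefore find a matrix $\Psi$, with polynomially bounded entries, such that
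$$(\Theta\Psi)(s,y)=\mathsf M_{sy}/K(s,y).$$
Write $\Psi=\Psi^+-\Psi^-$ with non-negative entries. Let $V_0$ give unit precision to the sites $(s,s)$, $s\in X$. Let $V_\pm$ give precision $\Psi^\pm(s,y)$ to the sites $(s,y)$, $y\in Y$.

Run four filters, with precisions
$$\omega(V_0+V_+),\qquad\omega(V_0+V_-),\qquad\omega V_+,\qquad\omega V_-$$
during the first $m/2$ steps. At each query, give all four an observation of the whole state, with precision $\omega^3$ and value $K^{-1}(v-v')/\omega^3$. Then $(\Gamma\gamma)(s,\cdot)=sv$ for $s\le m/2$. In particular $V_0\Gamma\gamma=0$.

Add the four means with signs $+,-,-,+$. In (4.10) the terms of order $1$ and $\omega$ cancel, and what remains is
$$\omega^2\,\Gamma V_0\Gamma(V_+-V_-)\Gamma\gamma+O(m^{O(1)}\omega^3).$$
At the current time the leading term is $\omega^2Kw$, where $w$ vanishes on $Y$ and, for $s\in X$,
$$w_s=\sum_{y\in Y}K(s,y)(\Theta\Psi)(s,y)v_y=(\mathsf Mv)_s.$$
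Multiplying by $\omega^{-2}K^{-1}$ and rounding recovers the integer product. Each application of $K^{-1}$ takes $m\,\mathrm{polylog}\,m$ time by the fast Fourier transform.

Finally, $\|V\|\|\Gamma\|\le1/2$, so (4.10) is Lipschitz in $\Gamma$, $V$ and $\gamma$ with constant $m^{O(1)}$. The reduction therefore survives both rounding the data to $O(\log m)$ bits and replacing $I$ by any $A$ with $\|A-I\|\le m^{-C}$.

In either model, a filter with total time $O(m^{3-\delta})$ would refute the OMv conjecture. ▮

## 5 Applications

### 5.1 Matérn Process Noise

Part (b) of Theorem 4.1 uses very short time-steps. With longer steps, correlated noise can be accommodated.

**Corollary 5.1.** *Let $S=1$ and $h^{2k}\le\tau\le1$. Replace (A2) by the assumption that the $\xi_t$ are independent, with the discrete Matérn covariance $(I+D)^{-2s}$ for a fixed integer $s\ge1$. Assume that the spatial differences of order at most $2s$ of the coefficients in (A1) are bounded by $c_0$. Then a time-step costs $(m+\tau^{-3d/(2k)})\Lambda^{O(d)}$.*

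**Proof** Change the unit of length so that the grid spacing is $h'=h\tau^{-1/(2k)}\le1$. The side becomes $S'=\tau^{-1/(2k)}$, and $D$ becomes $D'=\tau^{1/k}D$. Multiply (1.1) by $\tau(\tau^{1/k}I+D')^s$.

The noise is now white, and dividing the state by $\tau^{1+s/k}$ gives it unit variance. By (2.6), the left side is $u_t-u_{t-1}+a_tD'^{\,k+s}u_t$ plus terms of order less than $2(k+s)$ with bounded coefficients. Theorem 3.1 applies with step $1$, order $2(k+s)$ and side $S'$. The bound $B$ is replaced by $(nB)^{O(1)}$. ▮

Theorem 4.1(b) shows that, under the OMv conjecture, the dependence on $1/\tau$ in this corollary cannot be made polylogarithmic.

### 5.2 Non-Linear Systems

Consider a semilinear system
$$\frac{u_t-u_{t-1}}\tau+a_tD^ku_t=\Phi\big(x,(\nabla^\alpha u_{t-1})_{|\alpha|<2k}\big)+\xi_t.$$
This form includes reaction–advection–diffusion systems and the viscous Burgers and Kuramoto–Sivashinsky equations.

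The extended Kalman filter linearizes $\Phi$ at its latest estimate. As long as the derivatives of $\Phi$ at the estimates remain bounded, the linearized model satisfies (A1). Our algorithm is deterministic, so its coefficients may be chosen from its earlier outputs. Under (A2) and (A3), it returns the full-covariance Kalman posterior for these linearizations, to accuracy $\varepsilon$ at every step. On a fixed domain its cost is within a polylogarithmic factor of one simulation of the system.

## 6 Discussion and Conclusion

We have carried the sparsification method of [5] over to the Kalman filter without loss of resolution. Two facts make this possible. The powers of $I-2^{-J}H$ are local and have small local rank at the parabolic scale. Both properties survive the addition of arbitrary point observations.

The lower bounds show that the nature of the dynamics decides the cost of filtering. The heat and wave equations are equally sparse and equally cheap to simulate. Yet the first can be filtered in nearly linear time per step, while the second needs nearly quadratic time under the OMv conjecture. The separable model behind the usual kernel tracker is also on the hard side.

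Several limitations should be noted. The power of $\Lambda$ is large and has not been optimized, and we make no claim about practical running times. The upper bound concerns periodic grids, point observations and a known initial state. The lower bounds concern inverse-polynomial accuracy and do not exclude coarser approximations. For non-linear systems we accelerate the extended filter, and do not compute the non-Gaussian posterior.

Natural next steps are to treat general domains and observations of spatial averages, and to reduce the term $S^{3d}$, which dominates when diffusion is weak relative to transport.
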